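# The Sample Complexity of Exact Groupwise Item Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender is groupwise item-fair if the exposure of each item $j$ differs between user groups by at most a tolerance $C_j$. Known finite-sample guarantees for debiasing many items allow these tolerances to be exceeded. We determine how many samples are needed to meet them exactly, with probability $1-\delta$ and excess risk $\varepsilon$. For $K$ groups of equal size and a Lipschitz risk, the answer is
$$
\Theta\Big(\frac{K\log(K/\delta)}{\min_j C_j^2}+\frac{K\kappa\log(K\kappa/\delta)}{\varepsilon^2}\Big),
$$
where $\kappa$ is the largest number of items whose tolerances sum to at most one. The catalogue size enters only through $\kappa$, and no pseudo-dimension appears. We give matching bounds for every permitted violation between $0$ and $\varepsilon$. We also show that a debiaser confined to a class with $m$ outputs of pseudo-dimension $d$ has optimal excess risk of order $\sqrt{md\log m/n}$.

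## Introduction

Recommendation systems decide which users see which loans, jobs and news. Zhang et al., in *Model-Based Debiasing for Groupwise Item Fairness*, propose to correct a biased recommender by training a second model, the debiaser. It should stay close to the original while giving each item similar exposure in all user groups. For $m$ items, pseudo-dimension $d$ and a risk bounded by $B$, their main theorem states an excess risk of $\widetilde O(Bmd/\sqrt n)$, together with an additive violation of every fairness constraint.

Two scenarios show the limits of such a guarantee. In the first, a lender must keep the exposure gap of each product below a fixed limit, so any additive violation is a breach. In the second, a platform has more items than sampled users, so a bound that grows with $m$ says nothing.

We address both with a debiaser that meets every tolerance and competes with the best fair recommender of any form. Its sample complexity is optimal up to a universal constant when the groups have comparable sizes. The main tool is an affine output layer, fitted on held-out data, that makes any model exactly fair at a controlled cost.

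## Fairness Methods and Related Works

Groupwise item fairness is multi-class demographic parity with one tolerance per class. Earlier guarantees are of two kinds.

The first kind allows an additive violation. This includes the reduction of Agarwal et al. (2018) and the multi-class post-processors of Alghamdi et al. (2022), Denis et al. (2021), Xian and Zhao (2024) and L. Zhang et al. (2026). The closest is Xian, Yin, and Zhao (2023), who treat our constraint with equal tolerances and obtain rates polynomial in the number of classes. Chzhen, Hebiri, and Taturyan (2025) handle general linear constraints under Slater's condition.

The second kind meets the constraint with high probability. Rigollet and Tong (2011) do so for Neyman–Pearson classification. Li, Zou, and Zhang (2023) and Hou and Zhang (2024) do so for fair classification. These results concern two labels.

There is a generic passage from the first kind to the second. With a common tolerance $C$, mixing in a constant recommender removes a violation $\nu$ at a cost of order $\nu/C$. Even for a dimension-free $\nu$, this argument asks for $1/(C\varepsilon)^2$ samples per group. Up to logarithms, we show that the right number is $1/C^2+\min\{m,1/C\}/\varepsilon^2$. We know of no earlier matching bounds for exact fairness with many items.

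Several of our ingredients are borrowed. Correcting a trained model on held-out data goes back to Hardt, Price, and Srebro (2016) and Woodworth et al. (2017). Our training stage is a no-regret pricing scheme in the manner of Agrawal and Devanur (2015) and Agarwal et al. (2018). The factor $\log m$ in Theorem 3 is an analogue, for partitions, of known lower bounds for unions of concepts (Eisenstat and Angluin 2007; Eisenstat 2009). Its construction is related to those and to the dyadic rectangles of Pach and Tardos (2013).

## Method

### Preliminaries

There are $m\ge2$ items, and $\Delta^m$ is the probability simplex on them. The context space is partitioned into known groups $\mathcal X_s$, $s\in S$, with $K=|S|\ge2$. We observe $n$ independent contexts from an unknown law $P$, of which $n_s$ fall in group $s$. Group $s$ has mass $w_s\ge w>0$ and conditional law $P_s$.

The original recommender $\eta^U:\mathcal X\to\Delta^m$ and a bounded measurable risk function $\Phi$ are known. We assume
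$$|\Phi(p,q)-\Phi(p,q')|\le\beta\|q-q'\|_1 ,$$
which follows from the Euclidean Lipschitz condition of Zhang et al. The symbols $c$, $\lesssim$ and $\gtrsim$ refer to universal constants.

A *debiaser* is a measurable map $\eta:\mathcal X\to\Delta^m$, or a finite lottery over such maps, drawn afresh for each user. If $\Phi$ is convex in its second argument, replacing a lottery by its mean preserves all our guarantees.

### Groupwise User-Item Fairness

The risk and the exposures of a debiaser are
$$R(\eta)=\mathbb E\,\Phi(\eta^U(x),\eta(x)),\qquad \mu_s(\eta)=\mathbb E_{P_s}\,\eta(x)\in\Delta^m .$$
Order the items so that $0\le C_1\le\dots\le C_m\le1$. We call $\eta$ *fair* if $\mu(\eta)$ lies in
$$\mathcal V=\{v\in(\Delta^m)^S:\ v_s^j-v_{s'}^j\le C_j\ \text{ for all } s,s',j\}.$$
Let $\mathrm{OPT}$ be the infimum of $R$ over all fair debiasers. It is at most $\mathrm{OPT}_{\mathcal F}$, the infimum over the fair members of a class $\mathcal F$, which is the benchmark of Zhang et al.

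An algorithm is *$(\varepsilon,\tau,\delta)$-optimal* if, with probability at least $1-\delta$, its output satisfies
$$R(\widehat\eta)\le \mathrm{OPT}+\beta\varepsilon,\qquad \mu_s^j(\widehat\eta)-\mu_{s'}^j(\widehat\eta)\le C_j+\tau\quad\text{for all }s,s',j. \tag{1}$$
Zhang et al. take $\tau$ of the same order as $\varepsilon$. Exact fairness is the case $\tau=0$.

### Sample complexity analysis

Let $0<\varepsilon\le1$, $0\le\tau\le\varepsilon$, $C_1+\tau>0$ and $0<\delta\le1/2$. Define
$$\kappa=\max\{i\le m: C_1+\dots+C_i\le1\},\qquad k=\min\{\kappa,\lfloor\varepsilon/\tau\rfloor\},$$
with $k=\kappa$ when $\tau=0$. Set
$$N^\star=\frac{\log(K/\delta)}{(C_1+\tau)^2}+\frac{k\log(kK/\delta)}{\varepsilon^2}.$$

**Theorem 1.** *If $n\ge cN^\star/w$, then Algorithm 1 followed by Algorithm 2 is $(\varepsilon,\tau,\delta)$-optimal.*

In particular, once $nw\ge c\log(K/\delta)/C_1^2$, one can meet every constraint with no violation while
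$$R(\widehat\eta)-\mathrm{OPT}\lesssim\beta\sqrt{\frac{\kappa\log(\kappa K/\delta)}{nw}} .$$
For a common tolerance $C$ we have $\kappa=\min\{m,\lfloor1/C\rfloor\}$. Beyond $1/C$ items, a larger catalogue therefore needs no more data.

**Theorem 2.** *Fix any $m$, $K$, $\beta>0$ and tolerances with $C_1\le1/4$. Let $\varepsilon\le1/400$ and $\delta\le10^{-4}$. There are a finite context space, a recommender $\eta^U$ and a risk function affine in its second argument with the following property. Every algorithm that is $(\varepsilon,\tau,\delta)$-optimal for all $P$ with $w_s=1/K$ needs $n\gtrsim KN^\star$.*

The two theorems match, including the logarithms. Apart from its logarithm, the second term of $N^\star$ is of order $1/\varepsilon^2$ at $\tau=\varepsilon$. It grows as $1/(\varepsilon\tau)$ while $\tau$ decreases to $\varepsilon/\kappa$, and then stays at $\kappa/\varepsilon^2$.

The debiaser of Theorem 1 need not belong to a prescribed class. The next result gives the cost of prescribing one.

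**Theorem 3.** *Let $\mathcal F$ be a class of maps $\mathcal X\to\Delta^m$ that contains a fair map. Suppose all coordinates of its members lie in a class of pseudo-dimension at most $d$, where $d\ge1$. Put $Q=md\log m+\log(K/\delta)$.*

*(a) With probability at least $1-\delta$, a relaxed empirical risk minimizer $\widehat\eta\in\mathcal F$ satisfies, for all $s,s'$,*
$$R(\widehat\eta)-\mathrm{OPT}_{\mathcal F}\lesssim\beta\sqrt{\frac Qn},\qquad \sum_j\big(\mu_s^j(\widehat\eta)-\mu_{s'}^j(\widehat\eta)-C_j\big)_+\lesssim\sqrt{\frac Q{\min\{n_s,n_{s'}\}}}.$$

*(b) If $n\ge c(N^\star+md\log m/\varepsilon^2)/w$, this minimizer followed by Algorithm 2 satisfies (1), with $\mathrm{OPT}_{\mathcal F}$ in place of $\mathrm{OPT}$, with probability at least $1-\delta$. It uses no lottery.*

*(c) For $m\ge4$ and $d\ge2$ there are such $\mathcal F$, $\eta^U$ and $\Phi$ with the following property. For $\varepsilon,\delta<1/64$, every algorithm with output in $\mathcal F$ needs $n\gtrsim md\log m/\varepsilon^2$ to guarantee $R(\widehat\eta)\le\mathrm{OPT}_{\mathcal F}+\beta\varepsilon$ with probability $1-\delta$.*

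Part (a) is standard chaining. Part (c) shows that its risk bound is sharp in $m$, $d$ and $n$, so Theorem 1 requires leaving $\mathcal F$. Both of our lower bounds use risks that are $\beta$-Lipschitz in the Euclidean norm.

**Remark.** The relaxation in (a) is needed. Inequality (12) of Zhang et al. assumes that the population optimum satisfies the empirical constraints, and their risk bound can fail otherwise. Take two items, $C_1=C_2=0$ and $\Phi(p,q)=\|p-q\|_2$. Let $\eta^U(x)^1$ be uniform on $[0,1]$ in each of two groups, and let $\mathcal F=\{\eta^U,(\frac12,\frac12)\}$. Then $\eta^U$ is fair and has zero risk. Once both groups are sampled it is almost surely empirically infeasible, so the unrelaxed program has excess risk $\sqrt2/4$.

### Algorithm: pricing followed by an output layer

Set
$$\gamma=\frac{\varepsilon}{2000},\quad h=\frac\gamma k,\quad \alpha=\min\Big\{\frac{C_1+\tau}{10},\frac\gamma{\sqrt k}\Big\},\quad\lambda=\min\Big\{h,\frac\alpha2\Big\},\quad N=\lceil c_1N^\star\rceil,$$
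where $c_1$ is a large universal constant. Let $\widehat w_s=n_s/n$, and define the normalized loss
$$\ell(x,q)=\beta^{-1}\Big(\Phi(\eta^U(x),q)-\min_{q'}\Phi(\eta^U(x),q')\Big)\in[0,2].$$
The method uses three disjoint batches of $N$ contexts from each group.

**Algorithm 1: Pricing** (first batch). Start with $\pi^1$ uniform on $S$ and $\theta_s^1=0\in\mathbb R^m$. For $t=1,\dots,N$:

1. For $x\in\mathcal X_s$, let $\eta_t(x)$ minimize $\widehat w_s\ell(x,q)+10\pi_s^t\langle\theta_s^t,q\rangle$ over $q\in\Delta^m$.
2. Let $v^t$ maximize $\sum_s\pi_s^t\langle\theta_s^t,v_s\rangle$ over $v\in\mathcal V$.
3. Take the next context $x_{t,s}$ of each group and put $g_s^t=\eta_t(x_{t,s})-v_s^t$.
4. Let $\theta_s^{t+1}$ be $\theta_s^t+g_s^t/(\lambda N)$ clipped to $[-1,1]^m$. Let $\pi_s^{t+1}\propto\pi_s^t\exp(\gamma\langle\theta_s^t,g_s^t\rangle/4)$.

Return the uniform lottery $\eta$ over the $\eta_t$ and the average $v$ of the $v^t$.

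**Algorithm 2: Output layer.** The input is any debiaser $\eta$ and any $v\in\mathcal V$. Fix a group $s_0$ and put $u=v_{s_0}$.

1. *Margins.* Let $e_1=\alpha$, and $e_j=\min\{\alpha,\,2\gamma(u^j+C_j)+2h\}$ for $j\ge2$.
2. *Targets.* Let $\xi_j=(10e_j-\tau)_+/C_j$, with $0/0=0$, and $y_s^j=v_s^j+\xi_j(u^j-v_s^j)$. Put
$$I_j=[I_j^-,I_j^+]=\big[\min_sy_s^j-e_j,\ \max_sy_s^j+e_j\big].$$
3. *Clipping.* Let $\widehat z_s$ be the average of the mean output of $\eta$ over the second batch of group $s$. Let $\widehat y_s^j$ be the point of $I_j$ nearest to $\widehat z_s^j$. Put $a_s^j=\min\{1,\widehat y_s^j/\widehat z_s^j\}$, read as $1$ if $\widehat z_s^j=0$, and $b_s^j=(\widehat y_s^j-\widehat z_s^j)_+$.
4. *Balancing.* Let $\widehat M_s$ be the third-batch empirical estimate of $M_s=\langle a_s,\mu_s(\eta)\rangle+\|b_s\|_1$. Put $f_s^j=I_j^++2e_j-\widehat y_s^j$. Let $p_s$ be the nonnegative multiple of $f_s$ with
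$$\|p_s\|_1=\min\big\{\|f_s\|_1,\ \max_{s'}\widehat M_{s'}-\widehat M_s\big\}.$$
5. *Layer.* Let $\rho=\max_s\|b_s+p_s\|_1$. For $q\in\Delta^m$, let $A_s(q)$ give mass $(a_s^jq^j+b_s^j+p_s^j)/(1+\rho)$ to each item $j$, and add the remaining mass to item 1.

Return $\widehat\eta(x)=A_s(\eta(x))$ for $x\in\mathcal X_s$.

The margins are affordable because an item must be moved a full margin only when its exposure gap is comparable to its tolerance. Between two groups, only $O(\kappa)$ items can have such a gap.

## Conclusion

The statistical cost of exact groupwise item fairness is governed by the smallest tolerance and by the effective catalogue size $\kappa$. Several questions remain.

- **Unequal groups.** Our bounds match when $w$ is of order $1/K$. We have not determined the optimal dependence on very unequal group masses.
- **Long-tail items.** The first term of $N^\star$ arises when an item with a tiny tolerance is popular. Prior bounds on popularity may reduce it.
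- **Practice.** We have not optimized the constants, and we report no experiments.

## References

Agarwal, A.; Beygelzimer, A.; Dudík, M.; Langford, J.; and Wallach, H. 2018. A reductions approach to fair classification. *ICML*.

Agrawal, S.; and Devanur, N. 2015. Fast algorithms for online stochastic convex programming. *SODA*.

Alghamdi, W.; et al. 2022. Beyond Adult and COMPAS: Fairness in multi-class prediction. arXiv:2206.07801.

Anthony, M.; and Bartlett, P. 1999. *Neural Network Learning: Theoretical Foundations*. Cambridge.

Cesa-Bianchi, N.; and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge.

Chzhen, E.; Hebiri, M.; and Taturyan, G. 2025. Randomized multi-class classification under system constraints. arXiv:2512.14246.

Denis, C.; Elie, R.; Hebiri, M.; and Hu, F. 2021. Fairness guarantee in multi-class classification. arXiv:2109.13642.

Eisenstat, D. 2009. k-fold unions of low-dimensional concept classes. *Information Processing Letters*.

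Eisenstat, D.; and Angluin, D. 2007. The VC dimension of k-fold union. *Information Processing Letters*.

Hardt, M.; Price, E.; and Srebro, N. 2016. Equality of opportunity in supervised learning. *NeurIPS*.

Haussler, D. 1995. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*.

Hou, X.; and Zhang, L. 2024. Finite-sample and distribution-free fair classification. arXiv:2410.16477.

Li, P.; Zou, J.; and Zhang, L. 2023. FaiREE: Fair classification with finite-sample and distribution-free guarantee. *ICLR*.

Pach, J.; and Tardos, G. 2013. Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.*

Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*.

Rigollet, P.; and Tong, X. 2011. Neyman–Pearson classification, convexity and stochastic constraints. *JMLR*.

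Woodworth, B.; Gunasekar, S.; Ohannessian, M.; and Srebro, N. 2017. Learning non-discriminatory predictors. *COLT*.

Xian, R.; Yin, L.; and Zhao, H. 2023. Fair and optimal classification via post-processing. *ICML*.

Xian, R.; and Zhao, H. 2024. A unified post-processing framework for group fairness in classification. arXiv:2405.04025.

Zhang, L.; Li, Y.; Feng, X.; Zhang, J.; Yu, F.; and Chen, C. 2026. Demystifying the optimal fair classifier in multi-class classification. arXiv:2606.00656.

Zhang, Y.; Adler, Y.; Dalirrooyfard, M.; Datta, T.; Volchenko, V.; Dickerson, J. P.; and Nevmyvaka, Y. Model-based debiasing for groupwise item fairness.

Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Appendix

We compute risks with $\ell$, which divides all risk differences by $\beta$. The minimizers in Algorithm 1 can be chosen measurably, because $\ell$ is continuous in $q$ on a compact set. We use four standard facts.

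- **(F1)** The average of $N$ martingale differences in a Euclidean space, each of norm at most $b$, has norm above $r$ with probability at most $2e^{-Nr^2/(2b^2)}$ (Pinelis 1994).
- **(F2)** The average of $N$ i.i.d. variables in $[0,1]$ with mean $\sigma$ deviates from $\sigma$ by more than $r$ with probability at most $2\exp(-Nr^2/(2\sigma+2r/3))$ (Bernstein's inequality).
- **(F3)** Projected gradient ascent from $0$, with step $\zeta$ and gain vectors $g^t$, has regret at most $\|\theta\|_2^2/(2\zeta)+\frac\zeta2\sum_t\|g^t\|_2^2$ against any feasible $\theta$ (Zinkevich 2003).
- **(F4)** Exponential weights with rate $\zeta$, $K$ experts and gains in $[-2,2]$ has regret at most $(\log K)/\zeta+2\zeta N$ over $N$ rounds (Cesa-Bianchi and Lugosi 2006, Theorem 2.2).

Define $H_\lambda(x)=\sum_j(|x^j|-\lambda)_+$. Comparing coordinates gives
$$H_{\lambda+\lambda'}(x+x')\le H_\lambda(x)+H_{\lambda'}(x'),\qquad H_\lambda(x)\le\frac{\|x\|_2^2}{4\lambda}. \tag{2}$$
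Our parameters satisfy $\alpha\le\gamma$ and $\alpha^2/\lambda\le2\gamma$. Taking $c_1$ large makes both $N\alpha^2/\log(K/\delta)$ and $N\gamma^2/(k\log(kK/\delta))$ exceed any required constant. For a debiaser $\eta$ and $v\in\mathcal V$, write
$$z_s=\mu_s(\eta),\qquad V=\max_sH_\lambda(z_s-v_s).$$

### Proof of Theorem 1

In Lemmas 1–3, the batches consist of independent draws from the laws $P_s$.

**Lemma 1.** *Fix $\widehat w$ with $\sum_s|\widehat w_s-w_s|\le\gamma$. With probability at least $1-\delta/3$, the output of Algorithm 1 satisfies $R(\eta)+10V\le\mathrm{OPT}+44\gamma$.*

*Proof.* Let $\widetilde R$ be the risk with group weights $\widehat w$, so that $|\widetilde R-R|\le2\gamma$. Let $G_t=\sum_s\pi_s^t\langle\theta_s^t,g_s^t\rangle\in[-2,2]$. Its mean given the past is
$$\overline G_t=\sum_s\pi_s^t\langle\theta_s^t,\mu_s(\eta_t)-v_s^t\rangle .$$
For every fair $\eta^\circ$, steps 1 and 2 give, in turn,
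$$\widetilde R(\eta_t)+10\overline G_t\le\widetilde R(\eta^\circ)+10\sum_s\pi_s^t\langle\theta_s^t,\mu_s(\eta^\circ)-v_s^t\rangle\le\widetilde R(\eta^\circ). \tag{3}$$

Let $\bar g_s=\frac1N\sum_tg_s^t$. By (F1) and a union bound, with probability at least $1-\delta/3$,
$$\frac1N\sum_t\overline G_t\ge\frac1N\sum_tG_t-\gamma,\qquad\|\bar g_s-(z_s-v_s)\|_2\le\alpha\quad\text{for all }s.$$
By (F4),
$$\frac1N\sum_tG_t\ge\max_s\frac1N\sum_t\langle\theta_s^t,g_s^t\rangle-\gamma.$$
Apply (F3) with the comparator $\theta^j=\operatorname{sign}(\bar g_s^j)\mathbb 1\{|\bar g_s^j|>\lambda/2\}$. Since $\|g_s^t\|_2^2\le2$ and $N\ge2/\alpha^2$,
$$\frac1N\sum_t\langle\theta_s^t,g_s^t\rangle\ge H_{\lambda/2}(\bar g_s)-\frac1{\lambda N}\ge H_{\lambda/2}(\bar g_s)-\gamma\ge H_\lambda(z_s-v_s)-2\gamma,$$
where the last step uses (2). Hence $\frac1N\sum_t\overline G_t\ge V-4\gamma$. Average (3) over $t$, replace $\widetilde R$ by $R$ on both sides, and take the infimum over $\eta^\circ$. ∎

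The next lemma estimates all exposures at once without a factor $\log m$.

**Lemma 2.** *Fix the input of Algorithm 2. With probability at least $1-\delta/3$, for all $s$ and $j$,*
$$\|\widehat z_s-z_s\|_2\le\alpha,\qquad|\widehat z_s^j-z_s^j|\le\gamma\widehat z_s^j+h,\qquad|\widehat M_s-M_s|\le\alpha. \tag{4}$$

*Proof.* The first bound follows from (F1). So does the third, after conditioning on the second batch. Each fails with probability at most $\delta/9$.

For the second bound, fix $s$ and partition the items into cells. An item with $z_s^j>h/8$ forms its own cell. Pack the others greedily into cells of mass at most $h/4$, all but at most one of mass above $h/8$.

For a cell of mass $\sigma$, put $\bar\sigma=\max\{\sigma,h/8\}$ and $r=(\gamma\sigma+h)/2$. The numbers $\bar\sigma$ sum to at most $2$, and
$$2\sigma+\frac{2r}3\le5\bar\sigma,\qquad r^2=\frac{\gamma^2}4\Big(\sigma+\frac1k\Big)^2\ge\frac{\gamma^2}{8k}\Big(\bar\sigma+\frac1k\Big).$$
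Let $\Gamma=N\gamma^2/(40k)\ge1$. By (F2), the empirical mass of the cell deviates by more than $r$ with probability at most
$$2e^{-\Gamma-\Gamma/(k\bar\sigma)}\le2k\bar\sigma e^{-\Gamma}.$$
The sum over cells and groups is at most $4kKe^{-\Gamma}\le\delta/9$.

Suppose no such deviation occurs. For an item with $z_s^j>h/8$,
$$2|\widehat z_s^j-z_s^j|\le\gamma z_s^j+h\le\gamma\widehat z_s^j+h+|\widehat z_s^j-z_s^j|,$$
which gives the claim. For a packed item, both $z_s^j$ and $\widehat z_s^j$ lie in $[0,\sigma+r]\subseteq[0,h]$. ∎

**Lemma 3.** *On the event (4), the output of Algorithm 2 satisfies the fairness inequalities in (1), and $R(\widehat\eta)\le R(\eta)+10V+1714\gamma$.*

*Proof.* All of $\widehat y_s,a_s,b_s,p_s$ are nonnegative, and $a_s^j\le1$. By the choice of $\rho$, each $A_s$ is therefore an affine map from $\Delta^m$ to itself.

*Fairness.* Since $10e_j\le C_1+\tau$, we have $\xi_j\in[0,1]$. Across groups, $y_s^j$ varies by at most $(1-\xi_j)C_j\le C_j+\tau-10e_j$. Thus
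$$I_j^+-I_j^-\le C_j+\tau-8e_j,\qquad e_j\le I_j^+\le u^j+C_j+e_j. \tag{5}$$
Put $\widetilde z_s^j=a_s^jz_s^j+b_s^j$, and note that $\widehat y_s^j=a_s^j\widehat z_s^j+b_s^j$. By (4) and (5),
$$|\widetilde z_s^j-\widehat y_s^j|\le\min\{\alpha,\ \gamma\widehat y_s^j+h\}\le\min\{\alpha,\ \gamma(u^j+C_j+e_j)+h\}\le e_j. \tag{6}$$

It follows that $\widetilde z_{s'}^j-\widetilde z_s^j\le f_s^j$ for every $s'$. Summing over $j$ gives $\|f_s\|_1\ge M^*-M_s$, where $M^*=\max_sM_s$. By (4) and step 4,
$$\big|M_s+\|p_s\|_1-M^*\big|\le2\alpha. \tag{7}$$
The final exposures satisfy
$$(1+\rho)\,\mu_s^j(\widehat\eta)=\widetilde z_s^j+p_s^j+\mathbb 1\{j=1\}\big(1+\rho-M_s-\|p_s\|_1\big).$$
By (6) and $0\le p_s\le f_s$, the number $\widetilde z_s^j+p_s^j$ lies in $[I_j^--e_j,\,I_j^++3e_j]$. This interval has length at most $C_j+\tau-4e_j$. By (7), the last term varies across groups by at most $4\alpha=4e_1$. So every exposure gap for item $j$ is at most $C_j+\tau$.

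*Risk.* Let $D=\max_s\|\widehat y_s-\widehat z_s\|_1$. If $a_s^j<1$, then $\widehat z_s^j>I_j^+\ge\min\{\alpha,2h\}$, and (4) gives $z_s^j\le2\widehat z_s^j$. Hence the removed mass $r_s=\sum_j(1-a_s^j)z_s^j$ is at most $2D$.

Next, $M_s=1-r_s+\|b_s\|_1\le1+D$. With (7), this gives
$$\|b_s+p_s\|_1\le M^*-1+r_s+2\alpha\le3D+2\alpha,$$
so $\rho\le3D+2\alpha$. Since $A_s(q)^j\ge(a_s^j-\rho)q^j$,
$$\|A_s(q)-q\|_1=2\sum_j\big(q^j-A_s(q)^j\big)_+\le2\rho+2\sum_j(1-a_s^j)q^j .$$
Taking expectations and using the Lipschitz condition,
$$R(\widehat\eta)-R(\eta)\le10D+4\alpha. \tag{8}$$

*Bounding $D$.* The interval $I_j$ contains $[y_s^j-2\lambda,\,y_s^j+2\lambda]$. By (2) and (4),
$$\|\widehat y_s-\widehat z_s\|_1\le H_{2\lambda}(\widehat z_s-v_s)+\|y_s-v_s\|_1\le V+\gamma+\|y_s-v_s\|_1 .$$
Let $t_j=|u^j-v_s^j|/C_j\in[0,1]$, with $0/0=0$. Then $\sum_jC_jt_j\le2$. Every $j>\kappa$ has $C_j>1/(\kappa+1)$, so
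$$\sum_jt_j\le\kappa+2(\kappa+1)\le5\kappa.$$
Therefore
$$\|y_s-v_s\|_1=\sum_j(10e_j-\tau)_+t_j\le10\alpha+20\gamma\sum_j(u^j+C_j)t_j+5\kappa(20h-\tau)_+ .$$
The first two terms total at most $70\gamma$. If $k=\kappa$, the third is at most $100\gamma$. If $k<\kappa$, then $k\ge\varepsilon/(2\tau)$, so $20h\le\tau$ and the third term vanishes. Hence $D\le V+171\gamma$, and (8) gives the claim. ∎

To prove the theorem, apply (F2) to the group counts. With probability at least $1-\delta/3$, we have $|\widehat w_s-w_s|\le\gamma w_s$ for all $s$. For $c$ large, this also gives $n_s\ge3N$. Given the group labels, the contexts are independent with laws $P_s$, so the lemmas apply. The terms $10V$ in Lemmas 1 and 3 cancel, leaving
$$R(\widehat\eta)\le\mathrm{OPT}+1758\gamma\le\mathrm{OPT}+\varepsilon$$
with total failure probability at most $\delta$. ∎

### Proof of Theorem 2

Let $\mathcal X=[m]\times S$. Let $\eta^U(j,s)$ recommend item $j$ with certainty, and let $\Phi(p,q)=\beta(1-\langle p,q\rangle)$. Then $\ell((j,s),q)=1-q^j$.

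**The hard family.** Take an integer $J$ with $2J\le m$ and $\sum_{i\le J}C_{2i-1}\le1/4$, and a number $0<\nu\le1/(8J)$. Put
$$\sigma_i=C_{2i-1}+\frac1J\Big(\frac12-\sum_{l\le J}C_{2l-1}\Big)\ge\frac1{4J}.$$
Call $\lfloor K/2\rfloor$ of the groups *active* and the rest *anchors*. Match each active group $s$ to a distinct anchor $s'$. For $i\le J$, the contexts $2i-1$ and $2i$ have conditional masses

- $\sigma_i-C_{2i-1}$ and $\sigma_i+C_{2i-1}$ in every anchor;
- $\sigma_i+\nu\omega_{s,i}$ and $\sigma_i-\nu\omega_{s,i}$ in the active group $s$.

Here $\omega$ consists of $T=J\lfloor K/2\rfloor\ge JK/3$ independent bits, each equal to $1$ with probability $1/128$. Write $|\omega|$ for the number of ones. Moving exposure $\nu$ from item $2i-1$ to item $2i$ whenever $\omega_{s,i}=1$ makes $\eta^U$ fair, because $C_{2i-1}\le C_{2i}$. Thus
$$\mathrm{OPT}\le\nu|\omega|/K. \tag{9}$$

**Lemma 4.** *Suppose a procedure uses the sample to select a set $G$ of bits and guess their values. Suppose $\mathbb P(|G|\ge T/2)\ge3/4$, and all guesses are correct with probability at least $1-\delta$, where $\delta\le10^{-4}$. Then $n\gtrsim K\log(T/\delta)/(J\nu^2)$.*

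*Proof.* For $a=(s,i)$, let $n_a^+$ and $n_a^-$ count the contexts $(2i-1,s)$ and $(2i,s)$. Put
$$Z_a=(1+\nu/\sigma_i)^{n_a^+}(1-\nu/\sigma_i)^{n_a^-}.$$
The likelihood of $\omega$ is proportional to $\prod_aZ_a^{\omega_a}$. So the bits are independent given the sample, and each value of $\omega_a$ has posterior probability at least $e^{-|\log Z_a|}/128$.

Fix the other bits. For one observation, the two laws corresponding to $\omega_a$ have $\chi^2$-divergence at most $3\nu^2/(K\sigma_i)$ in either direction. For the whole sample, their Kullback–Leibler divergences are therefore at most $\Lambda=12nJ\nu^2/K$.

For any laws $P_0,P_1$, we have $\mathbb E_{P_0}(\log\frac{dP_1}{dP_0})_+\le\mathrm{TV}(P_0,P_1)$. Pinsker's inequality then gives
$$\mathbb E|\log Z_a|\le\Lambda':=\Lambda+\sqrt{2\Lambda}.$$
Apply Markov's inequality twice. With probability at least $3/4$, at most $T/4$ bits have $|\log Z_a|>16\Lambda'$.

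So, with probability at least $1/2$, the set $G$ contains at least $T/4$ bits whose guesses are each wrong with posterior probability at least $\zeta=e^{-16\Lambda'}/128$. Posterior independence gives $\delta\ge\frac12(1-e^{-\zeta T/4})$, and hence $\zeta\le16\delta/T$. Therefore
$$16\Lambda'\ge\log\frac T{2048\,\delta}\ge\frac16\log\frac T\delta .$$
The right side exceeds $1$, so $\Lambda\gtrsim\log(T/\delta)$. ∎

Now take an $(\varepsilon,\tau,\delta)$-optimal algorithm, and call the event (1) *success*. The loss is affine, so we may replace a lottery by its mean.

**The second term of $N^\star$.** Let $J=\max\{1,\lfloor k/4\rfloor\}$ and $\nu=48\varepsilon/J$. Then $k/8\le J\le k$, $2J\le m$ and $2\tau\le\nu\le1/(8J)$. If $k\ge4$, the ordering of the tolerances gives
$$\sum_{i\le J}C_{2i-1}\le\frac12\sum_{j\le2J}C_j\le\frac J\kappa\le\frac14 .$$
If $k<4$, this sum is $C_1\le1/4$. So the parameters are admissible.

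For a bit $(s,i)$ and $j=2i-1$, define
$$F_{s,i}=\sigma_i\big(1-\widehat\eta(j,s)^j\big)+\sum_{l\ne j}P_{s'}(l)\,\widehat\eta(l,s')^j .$$
The anchor law does not depend on $\omega$, so $F_{s,i}$ can be computed from the output. These terms count disjoint parts of the loss, so $\sum_{s,i}F_{s,i}\le KR(\widehat\eta)$. If $\omega_{s,i}=1$, then $\nu\le\sigma_i$ gives
$$\mu_s^j(\widehat\eta)-\mu_{s'}^j(\widehat\eta)\ge C_j+\nu-2F_{s,i}.$$

Let $G=\{(s,i):F_{s,i}<\nu/4\}$, and guess $0$ on $G$. A wrong guess implies a gap above $C_j+\tau$, so all guesses are correct on success. On success, (9) also gives
$$(T-|G|)\,\nu/4\le\nu|\omega|+K\varepsilon\le\nu|\omega|+T\nu/16 .$$
By Markov's inequality, $|\omega|\le T/16$ with probability at least $7/8$. Hence $\mathbb P(|G|\ge T/2)\ge7/8-\delta\ge3/4$. Since $T\ge kK/24$, Lemma 4 gives $n\gtrsim Kk\log(kK/\delta)/\varepsilon^2$.

**The first term of $N^\star$.** If $C_1+\tau\ge\varepsilon$, the second term dominates it. Otherwise take $J=1$ and $\nu=5(C_1+\tau)\le5\varepsilon$, so that $\sigma_1=1/2$. Let $G$ consist of the active groups with
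$$\widehat\eta(1,s)^1-\widehat\eta(2,s)^1\ge1/2.$$
For $s\in G$, the two values of the bit give values of $\mu_s^1(\widehat\eta)$ at least $\nu/2>2(C_1+\tau)$ apart. At most one of them is within $C_1+\tau$ of the computable number $\mu_{s'}^1(\widehat\eta)$. Guess accordingly. These guesses are correct on success.

An active group outside $G$ has conditional risk at least $1/8$, since both of its contexts have mass at least $1/4$. On success, (9) gives
$$(T-|G|)/8\le\nu T+K\varepsilon\le8\varepsilon T,$$
so $|G|\ge T/2$. Lemma 4 gives $n\gtrsim K\log(K/\delta)/(C_1+\tau)^2$. ∎

### Proof of Theorem 3

We adopt the usual measurability conventions for suprema over $\mathcal F$.

**(a)** A $[0,1]$-valued class of pseudo-dimension $d$ has $L_1$ covering number at most $e(d+1)(2e/t)^d$ at radius $t$, under any probability measure (Haussler 1995). Such a cover is an $L_2$ cover at radius $\sqrt t$. Cover each coordinate at $L_2$ radius $t/(2m)$, take the product cover, and move its centres into $\mathcal F$. This shows that the bounded classes
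$$\{\ell(\cdot,\eta(\cdot)):\eta\in\mathcal F\}\quad\text{and}\quad\{\langle\sigma,\eta(\cdot)\rangle:\eta\in\mathcal F,\ \sigma\in\{\pm1\}^m\}$$
have $L_2$ entropy $O(md\log(2m/t))$ at every radius $t\le1$.

Write $\widehat R$ and $\widehat\mu_s$ for the empirical risk and exposures. Dudley's entropy bound and the bounded differences inequality give, with probability at least $1-\delta$,
$$\sup_{\mathcal F}|\widehat R-R|\le c\sqrt{Q/n},\qquad\sup_{\mathcal F}\|\widehat\mu_s-\mu_s\|_1\le\epsilon_s:=c\sqrt{Q/n_s}\quad\text{for all }s.$$
Let $(\widehat\eta,v)$ minimize $\widehat R(\eta)$, to within $1/n$, over the pairs in $\mathcal F\times\mathcal V$ with $\|\widehat\mu_s(\eta)-v_s\|_1\le\epsilon_s$ for all sampled groups. Every fair $\eta\in\mathcal F$ is feasible with $v=\mu(\eta)$, which gives the risk bound. Moreover $\|\mu_s(\widehat\eta)-v_s\|_1\le2\epsilon_s$, so the summed violation is at most $2\epsilon_s+2\epsilon_{s'}$.

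**(b)** Split the sample in half. By (F2), with probability at least $1-\delta/3$, each half contains at least $nw/5\ge2N$ contexts from every group. Apply (a) to the first half, with $\delta/3$ in place of $\delta$. For $c$ large, the excess risk is at most $\gamma$, and $V\le2\max_s\epsilon_s\le2\gamma$. Run Algorithm 2 on $(\widehat\eta,v)$ with the second half. Lemmas 2 and 3 give the fairness inequalities and excess risk at most $1735\gamma\le\varepsilon$.

**(c)** Let $r=\lfloor\log_2(m/2)\rfloor$, and identify $2^{r+1}$ of the items with the pairs $(a,y)\in\{0,1\}^r\times\{0,1\}$.

Let $\phi$ label the $r2^{r-1}$ edges of the cube $\{0,1\}^r$ with bits. Place a token named $a$ at each vertex $a$. At step $t=1,\dots,r$, swap the two tokens on every edge of direction $t$ that has label $1$. For an edge $i$ of direction $t$, let $o_\phi(i)$ be the token at its lower endpoint just before step $t$. Let $\eta_\phi$ recommend the item $(o_\phi(i),\phi(i))$ at $i$.

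Each coordinate of $\eta_\phi$ is zero or the indicator of a set
$$E(\phi,a,y)=\{i:o_\phi(i)=a,\ \phi(i)=y\}.$$
We claim that these sets shatter no three edges. Each set contains at most one edge of each direction. Suppose $E(\phi,a,y)$ contains $i_1,i_2,i_3$, of directions $t_1<t_2<t_3$, and $E(\phi',a',y')$ contains $i_1$ and $i_3$.

The two tokens then occupy the same vertex before step $t_1$, and also before step $t_3$. Step $t$ can change only coordinate $t$, so they follow the same path in between. Their common move at step $t_1$ gives $y=y'$. Their common position and move at step $t_2$ give $i_2\in E(\phi',a',y')$. This proves the claim.

Now use $\lfloor d/2\rfloor$ disjoint cubes, and let $\mathcal F$ consist of the maps $\eta_\phi$ for all labelings of their edges. A shattered set has at most two edges in each cube, so the coordinates have pseudo-dimension at most $d$. The number of edges is
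$$W=\lfloor d/2\rfloor\, r2^{r-1}\gtrsim md\log m.$$

Let the contexts be triples $(i,y,s)$, where $s$ is uniform and independent of $(i,y)$. The map $\eta_\phi$ reads only $i$, so it is fair. Let $\eta^U(i,y,s)$ recommend the item $(\mathbf 0,y)$. Let $Y$ be the set of items whose last bit is $1$, and take
$$\Phi(p,q)=\beta\,\big|\,\|p_Y\|_2-\|q_Y\|_2\,\big|.$$
The normalized risk of $\eta_\phi$ is $\mathbb P(\phi(i)\ne y)$.

An algorithm with output in $\mathcal F$ is therefore an agnostic learner for a binary class of VC dimension $W$. For $\varepsilon,\delta<1/64$, such a learner needs $n\gtrsim W/\varepsilon^2$ samples (Anthony and Bartlett 1999, Theorem 5.2). ∎
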